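\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Sample Complexity of Pure Spanning Tree Algorithms\\ for Laplacian Pseudo-inverse Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagonal of the Laplacian pseudo-inverse $L^\dagger$ determines the electrical closeness centrality of every node of a graph. Liao, Li, Dai, Chen and Wang estimate it with a \emph{pure} spanning tree algorithm, which sees the graph only through a BFS tree and independent uniform spanning trees. On an unweighted graph with $n$ nodes and diameter at most $\Delta$, they use $O(\Delta^2\log n/\eps^2)$ trees for additive error $\eps$. We determine how far this can be improved. For $0<\eps\le1$ and $\ln n\le\Delta\le\eps n^{1/30}$, the optimal number of trees is $\Theta(\sqrt{\Delta\log n}/\eps)$. The lower bound holds for every pure algorithm, even one that knows all degrees and has unlimited computing power. The matching algorithm estimates every entry of $L^\dagger$ and needs no expansion assumption. With $\omega$ trees its error decays like $1/\omega$, rather than at the Monte Carlo rate $1/\sqrt\omega$. In the same parameter range, estimating Kemeny's constant to within $\eps m$, where $m$ is the number of edges, requires $\Omega(\sqrt\Delta/\eps)$ trees, and $O(\sqrt\Delta/\eps+\log n)$ suffice. Our algorithms run in polynomial time; what they improve is the number of trees, not the running time.
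\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=(V,E)$ be a connected unweighted graph with $n$ nodes, $m$ edges and Laplacian $L$. The pseudo-inverse $L^\dagger$ encodes all resistance distances in $G$. Through them it gives electrical closeness centrality (ECC), which ranks nodes, and Kemeny's constant (KC), which measures how well the whole graph is connected. Exact inversion is expensive, so a line of work estimates such quantities from uniform spanning trees \cite{hayashi,angriman,source}.

Liao et al.~\cite{source} take this approach the furthest. The earlier algorithm of Angriman et al.~\cite{angriman} still solves one Laplacian system on $G$. The algorithm \textsf{SpanTree} of \cite{source} replaces that step by tree sampling as well, and its authors call it a pure spanning tree sampling algorithm. Its estimates are functions of one BFS tree and $\omega$ independent uniform spanning trees, together with the degrees in the case of KC. If the diameter is at most $\Delta$, their guarantee is that
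\begin{equation}\label{eq:old}
\omega\ \ge\ 32\,\Delta^2\log(2n/p_f)/\eps^2
\end{equation}
trees give every $(L^\dagger)_{uu}$ to within $\eps$, with probability at least $1-p_f$.

However, \eqref{eq:old} concerns one particular average of single-tree statistics. It does not say how much information about $L^\dagger$ the trees contain. To our knowledge, it is the best published sample bound of its kind, and no lower bound has been published for this task. In this paper we close the gap. The model is defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, $0<\eps\le1$ and $\ln n\le\Delta\le\eps n^{1/30}$. Consider pure algorithms that, on every $n$-node graph of diameter at most $\Delta$, estimate all $(L^\dagger)_{uu}$ to within $\eps$ with probability at least $2/3$. The least number of trees that such an algorithm can use is
\[
\Theta\big(\sqrt{\Delta\log n}\,/\,\eps\big).
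\]
\end{theorem}

For small-world graphs, with $\Delta=\ln n$, this is $\Theta(\log n/\eps)$ in place of $O(\log^3n/\eps^2)$. Our contributions are the following.

\stitle{A lower bound for all pure algorithms.} We construct simple graphs with identical degrees and identical BFS trees whose resistances differ by a constant times $\eps$. The difference is spread over about $\Delta^2/\eps$ bundles of edges, and the trees reveal it mainly when two of them happen to share an edge. A hierarchy of weak shortcuts keeps the diameter at most $\Delta$. This gives the lower bound in Theorem~\ref{thm:main}.

\stitle{An estimator that beats the Monte Carlo rate.} We let $H$ be the union of some sampled trees. For each further tree, we contract its edges outside $H$ and compute resistances in the resulting contraction of $H$. On every connected unweighted graph, $O((\sqrt{\Delta\log n}+\log n)/\eps)$ trees then give all entries of $L^\dagger$ to within $\eps\le1$. Likewise, $O(\sqrt{m/n}\,\log n/\eps)$ trees give every ECC value to relative error $\eps\le1$.

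\stitle{Bounds for Kemeny's constant.} For error $\eps m$ and constant failure probability, the guarantee in \cite{source} asks for $O(\Delta^2/\eps^2)$ trees. In the range of Theorem~\ref{thm:main}, we show that $\Omega(\sqrt\Delta/\eps)$ are necessary and $O(\sqrt\Delta/\eps+\log n)$ are sufficient.

\section{Preliminaries}\label{sec:prelim}
Input graphs are simple, undirected, unweighted and connected, with $n\ge2$. Multigraphs arise only by contraction. The degree of $u$ is $d_u$, and $\pi(u)=d_u/(2m)$. The resistance distance is $r(s,t)=(\mathbf e_s-\mathbf e_t)^\top L^\dagger(\mathbf e_s-\mathbf e_t)$. For $s\ne t$ it lies between $1/d_t$ and the graph distance from $s$ to $t$. If $R$ is the matrix of resistance distances, then
\begin{equation}\label{eq:center}
L^\dagger=-\tfrac12\big(I-\tfrac1n\vec1\vec1^{\,\top}\big)\,R\,\big(I-\tfrac1n\vec1\vec1^{\,\top}\big).
\end{equation}

\stitle{Electrical closeness centrality (ECC).} The centrality of $u$ is $\mathbf c(u)=(n-1)/\sum_x r(u,x)$. It depends only on the diagonal of $L^\dagger$, because
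\begin{equation}\label{eq:far}
\sum_{x\in V} r(u,x)=n(L^\dagger)_{uu}+\Tr(L^\dagger).
\end{equation}

\stitle{Kemeny's constant (KC).} This is the mean hitting time between two independent nodes drawn from $\pi$. The commute time between $s$ and $t$ is $2m\,r(s,t)$, so
\begin{equation}\label{eq:kc}
\kappa(G)=m\sum_{s,t\in V}\pi(s)\pi(t)\,r(s,t).
\end{equation}

\stitle{Pure algorithms.} A \emph{pure algorithm with $\omega$ trees} receives the node set $\{1,\dots,n\}$, the parameters $\Delta$ and $\eps$, all degrees, the BFS tree of a landmark $v$, and $\omega$ independent uniform spanning trees of $G$. The landmark is a highest-degree node, which is the default in \cite{source}. The BFS parent of a node is its lowest-numbered neighbor that is closer to $v$. The algorithm has no other access to $G$. It may use randomness and unlimited time.

\stitle{Flows and spanning trees.} Orient the edges arbitrarily and let $B$ be the $m\times n$ incidence matrix. A \emph{gradient} is a vector in the range of $B$. The orthogonal projection onto gradients is $\Pi=BL^\dagger B^\top$. Its diagonal entry $\ell_e=\Pi_{ee}$ is the resistance distance between the ends of $e$.

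A \emph{unit flow} from $s$ to $t$ is a vector $p\in\mathbb R^E$ with $B^\top p=\mathbf e_s-\mathbf e_t$. Equivalently, $\Pi p=f^*$, where $f^*=BL^\dagger(\mathbf e_s-\mathbf e_t)$ is the electrical flow. Every unit flow satisfies $\ip{f^*}{p}=\|f^*\|^2=r(s,t)$. We write $f_T$ for the unit flow along the path from $s$ to $t$ in a spanning tree $T$. We use Thomson's principle, Rayleigh monotonicity and the next lemma, all of which can be found in \cite[Chapters 2 and 4]{lp}.

\begin{lemma}[Kirchhoff; Burton and Pemantle \cite{bp}]\label{lem:ust}
Let $T$ be a uniform spanning tree of a connected multigraph. Then $\E f_T=f^*$ and $\Pr[e\in T]=\ell_e$. For $e\ne e'$, the indicators of $e\in T$ and $e'\in T$ have covariance $-\Pi_{ee'}^2$. The covariance remains nonpositive if trees are weighted by products of positive edge weights.
\end{lemma}

Two consequences will be used repeatedly. First, $|f^*_e|\le\E|f_T(e)|\le\ell_e$. Second, for any vectors $x_e$ in a space with a positive semidefinite inner product,
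\begin{equation}\label{eq:var}
\E\Big\|\sum_{e\in T}x_e-\sum_e\ell_ex_e\Big\|^2
=\sum_e\ell_e\|x_e\|^2-\sum_{e,e'}\Pi_{ee'}^2\ip{x_e}{x_{e'}}
\le\sum_e\ell_e\|x_e\|^2 .
\end{equation}
The inequality holds because the matrix $(\Pi_{ee'}^2)$ is positive semidefinite, by the Schur product theorem.

We also use the following form of Hoeffding's inequality. If each of $j$ successive trials succeeds with conditional probability at least $1/2$, then at least $j/4$ succeed, except with probability at most $e^{-j/8}$.

\section{New theoretical results}\label{sec:theory}
We first construct graphs whose resistances are hard to read from spanning trees. We then express resistance distance as the mean resistance of a random contraction, and show that the variance of this resistance falls as more trees are seen. Sections~\ref{sec:ecc} and~\ref{sec:kc} apply these results to ECC and KC.

\subsection{Graphs that hide their resistances}\label{sec:hard}
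Let $\Delta_0$ be a sufficiently large absolute constant. Throughout this subsection we assume
\begin{equation}\label{eq:range}
0<\eps\le1,\qquad \Delta\ge\max\{\Delta_0,\ 4\log_2(\Delta/\eps)\},\qquad \Delta/\eps\le\nu:=n^{1/30}.
\end{equation}
Let $\rho=\lfloor\Delta/16\rfloor$, and let $k=2^J$ be the largest power of two that is at most $\rho/(64\eps)$. Put $N=\rho k$ and $q=\lfloor\nu^{12}\rfloor$. Thus $k\ge8$, $\rho\le\nu$, $k\le\nu$, $\eps\ge1/\nu$ and $\nu\ge\Delta_0$.

\stitle{The skeleton.} For a \emph{width} $w\in\{k+1,k+3\}$, the skeleton is the following multigraph. Take nodes $c_0,\dots,c_N$, and join each consecutive pair by a \emph{link} of $w$ parallel edges. For each level $h=1,\dots,J$, cut this chain into $2^h$ blocks of equal length. Join the two ends of each block by a \emph{shortcut}, which is a new path with $\lambda_h=\lceil\rho2^{-h/2}\rceil$ edges.

\stitle{The gadget.} We turn the skeleton into a random simple graph in three steps.
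\begin{enumerate}
\item Expand each $c_j$ into a clique on $q$ nodes, with $c_j$ as its \emph{center}. Shortcuts stay attached to the centers. In each clique, fix two disjoint sets of $\lfloor(q-1)/2\rfloor$ non-center nodes, called the left and right \emph{ports}.
\item Realize link $j$ by the edge $c_{j-1}c_j$ and a uniformly random matching of size $w-1$ between the right ports of clique $j-1$ and the left ports of clique $j$. All matchings are independent.
\item In each set of ports, pair up the $w-1$ matched ports in order of their labels, and delete the clique edge within each pair. This is possible because $w-1$ is even.
\end{enumerate}
We call $c_N$ the \emph{tip}. A gadget has $O(\nu^{14})$ nodes and $O(\nu^{26})$ edges. Only $O(\nu^3)$ of its edges lie outside the cliques.

\stitle{The host graph.} Take at most $\nu$ gadgets, and join the node $c_0$ of each to a new node $v$. Bring the number of nodes up to $n$ by attaching leaves to $v$ or to tips, at least two thirds of them to $v$. Then $v$ is the unique highest-degree node. The numbering of nodes is fixed, with $v$ and the skeleton nodes first.

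Here is the intuition behind the parameters. With $\omega\le k$ trees, there are on the order of $N\omega^2/k=\rho\omega^2$ coincidences in which two trees choose the same link edge. Changing the width changes this count by about $\rho\omega^2/k$. That is smaller than its fluctuation $\omega\sqrt\rho$ until $\omega$ reaches $k/\sqrt\rho$, which is of order $\sqrt\Delta/\eps$. The next three lemmas make this precise.

\begin{lemma}\label{lem:geometry}
Every host graph has diameter at most $\Delta$. Its degrees and its BFS tree from $v$ do not depend on the widths or the matchings. There are numbers $r_{k+1},r_{k+3}$ with $r_{k+1}-r_{k+3}\ge8\eps$ such that the tip $u$ of any gadget of width $w$ satisfies
\[
r(v,u)=1+r_w+O(\nu^{-10}).
\]
\end{lemma}
\begin{proof}
\emph{Diameter.} From $c_j$ with $j<N$, fewer than $\rho$ steps to the left reach the start of a level-$J$ block. At most one shortcut of each level then leads to $c_0$. These shortcuts have total length at most $\sum_h\lambda_h\le2.5\rho+J$. The tip reaches $c_0$ in $2\lambda_1\le2\rho$ steps. Every other gadget node, and every leaf at a tip, is within $\rho/2$ of a center. Hence all nodes are within $4\rho+J+1$ of $v$. This is at most $\Delta/2$, because $J+1\le\log_2(\Delta/\eps)\le\Delta/4$.

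\emph{Degrees and BFS tree.} By step 3, all non-center clique nodes have degree $q-1$. The edges at all other nodes are fixed. Assign to each skeleton node one plus its skeleton distance from $c_0$, and to each non-center clique node one plus the value of its center. These values differ by at most one across each edge, and each is realized by a path from $v$. So they are the distances from $v$. The BFS parent of a non-center clique node is therefore its center, and all other parents are chosen among fixed edges.

\emph{Resistance.} Let $r_w$ be the resistance from $c_0$ to $c_N$ in the skeleton. Give $c_j$ the potential $j/N$, and interpolate linearly along the shortcuts. At each interior center, the chain currents balance, and so do the currents of each level of shortcuts. The potential is therefore harmonic away from $c_0$ and $c_N$, and
\[
\frac1{r_w}=\frac wN+\sum_{h=1}^J\frac1{2^h\lambda_h}
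\le\frac{11}{8\rho}+\frac1\rho\sum_{h\ge1}2^{-h/2}\le\frac4\rho .
\]
It follows that $r_{k+1}-r_{k+3}=\frac2N\,r_{k+1}r_{k+3}\ge\rho/(8k)\ge8\eps$.

Let $x,y$ be nodes of one gadget, with images $\bar x,\bar y$ in its skeleton. We claim that, with or without the deletions of step 3,
\begin{equation}\label{eq:blowup}
0\le r(x,y)-r_{\rm skeleton}(\bar x,\bar y)\le\frac{2(N+1)}{q-2}=O(\nu^{-10}).
\end{equation}
The rest of the host graph is attached by bridges and carries no current, so the first inequality is Rayleigh monotonicity. For the second, put the electrical flow of the skeleton on the non-clique edges. This flow is acyclic and has value one, so at most one unit passes through any skeleton node. The demand left in each clique thus sums to zero and has squared norm at most $2$. A clique with a matching removed has all nonzero Laplacian eigenvalues at least $q-2$. Each demand can therefore be routed inside its clique with energy at most $2/(q-2)$. Thomson's principle gives \eqref{eq:blowup}. Finally, $r(v,u)=1+r(c_0,c_N)$.
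\end{proof}

An \emph{ideal tree} of a host graph consists of a uniform spanning tree of each complete clique, a uniform spanning tree of each skeleton, and all edges outside the gadgets. The choices are independent, and the parallel edges of each link are identified with the edges that realize them.

\begin{lemma}\label{lem:ideal}
For every host graph, the laws of a uniform spanning tree and of an ideal tree have total variation distance $O(\nu^{-6})$.
\end{lemma}
\begin{proof}
Let $G^+$ be the host graph with the deleted edges restored, and let $T^+$ be a uniform spanning tree of $G^+$. Conditioned on avoiding the restored edges, $T^+$ is a uniform spanning tree of the host graph. There are $O(\nu^4)$ restored edges. Each lies in a $q$-clique, and so belongs to $T^+$ with probability at most $2/q$. The condition thus fails with probability $O(\nu^{-8})$.

Conditioned on having $q-1$ edges in every clique, $T^+$ is an ideal tree. Let $\bar n$ be the number of nodes after all cliques are contracted. The number of non-clique edges in $T^+$ is at least $\bar n-1$, with equality exactly when this second condition holds. Its mean is the sum of the resistances across these edges in $G^+$. The corresponding sum in the contracted multigraph is $\bar n-1$. Bridges contribute equally to both sums. By \eqref{eq:blowup}, each of the other $O(\nu^4)$ terms differs by $O(\nu^{-10})$. By Markov's inequality, the second condition fails with probability $O(\nu^{-6})$. Both laws are therefore within $O(\nu^{-6})$ of the law of $T^+$.
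\end{proof}

Let $P_w$ be the joint law of $\omega$ ideal trees restricted to one gadget of width $w$. Here the matchings are drawn once, the trees are independent given the matchings, and only the trees are observed.

\begin{lemma}\label{lem:kl}
If $\omega\le k/2$, then $\KL(P_{k+3}\,\|\,P_{k+1})\le 8\rho\omega^2/k^2+4\omega/k$.
\end{lemma}
\begin{proof}
We use the chain rule. The trees inside the cliques are independent of everything else and do not depend on $w$, so they contribute nothing.

Next reveal the \emph{shape} of each skeleton tree, meaning the shortcut edges and the links that it uses. A shape is a spanning tree of the skeleton with each link merged into one edge. The shapes are independent, and a shape that uses $U$ links has probability proportional to $w^U$. This is an exponential family in $\theta=\ln w$, whose log-partition function has second derivative $\Var_\theta(U)$. Every shape omits exactly as many edges as there are shortcuts, namely $2k-2$. By negative correlation, $\Var_\theta(U)\le\E_\theta[N-U]\le2k$ for all $\theta$. Our two values of $\theta$ differ by at most $2/k$. By Taylor's theorem, each shape contributes at most $\frac12(2/k)^2\cdot2k=4/k$.

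Given the shapes, the links are independent. Each shows at most $\omega$ independent uniform draws from its $w$ edges, which we reveal one at a time. Call an edge \emph{known} if it joins the two centers or has already been drawn. Suppose that $d$ edges of the link are known before a draw, so that $1\le d\le\omega$. With probability $d/w$ the draw is known, and it is then uniform among the known edges.

Otherwise the draw is a new edge. Given the past, the matching is uniform among the matchings of size $w-1$ that contain the known port edges. By symmetry, the new edge is uniform among the pairs of ports, one on each side, that no known edge covers. Thus only the probability $d/w$ depends on $w$.

Put $\alpha=d/(k+1)\le1/2$ and $\alpha'=d/(k+3)$. Bounding the divergence by the $\chi^2$ divergence, the draw contributes at most
\[
\frac{(\alpha-\alpha')^2}{\alpha(1-\alpha)}=\frac{4\alpha}{(k+3)^2(1-\alpha)}\le\frac{8\omega}{k^3}.
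\]
There are at most $N\omega=\rho k\omega$ draws in total.
\end{proof}

\subsection{Contraction interpretation of resistance distance}\label{sec:contract}
We now return to an arbitrary graph $G$. Let $H\subseteq E$ be connected and spanning, and let $T$ be a spanning tree. Starting from $(V,H)$, identify the two ends of every edge of $T\setminus H$. Let $R_{H,T}(s,t)$ be the resistance distance between the images of $s$ and $t$ in the resulting multigraph. It is zero if the images coincide. This number can be computed from $H$ and $T$ alone.

For the rest of this section, fix $s\ne t$ and write $r=r(s,t)$. Let $\Gamma$ be the covariance matrix of the random flow $f_T$.

\begin{lemma}\label{lem:contract}
Fix $H$, and let $T$ be a uniform spanning tree of $G$. Then $\E R_{H,T}(s,t)=r$. Moreover, every unit flow $p$ from $s$ to $t$ supported on $H$ satisfies
\[
\Var R_{H,T}(s,t)\le p^\top\Gamma p .
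\]
\end{lemma}
\begin{proof}
Condition on $T\setminus H$. Then $T\cap H$ is a uniform spanning tree of the contracted multigraph, and the restriction of $f_T$ to $H$ is its path flow between the images of $s$ and $t$. By Lemma~\ref{lem:ust}, the conditional mean of this restriction is the electrical flow of the contracted multigraph. The vector $p$ is still a unit flow there. Hence
\[
\E\big[\ip{f_T}{p}\bigm|T\setminus H\big]=R_{H,T}(s,t).
\]
If the images of $s$ and $t$ coincide, both sides are zero. The variable $\ip{f_T}{p}$ has mean $\ip{f^*}{p}=r$ and variance $p^\top\Gamma p$. Conditional expectation preserves the mean and does not increase the variance.
\end{proof}

The unbiasedness is a known property of conditioning a random spanning tree; see \cite{schild,lischild}. What matters here is that $R_{H,T}$ does not depend on $p$. It is automatically as good as the best flow on $H$. We may therefore construct $p$ with full knowledge of $G$, although the algorithm has no such knowledge.

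\subsection{Low-variance flows on sampled trees}\label{sec:flows}
Since $\Pi f_T=f^*$ for every $T$, we have $\Gamma g=0$ for every gradient $g$. Also, $\Gamma_{ee}\le\E f_T(e)^2\le\ell_e$. Define
\[
Q=\Gamma+\Pi,\qquad \|x\|_\Gamma^2=x^\top\Gamma x,\qquad \|x\|_Q^2=x^\top Qx=\|x\|_\Gamma^2+\|\Pi x\|^2 .
\]
Then $Q_{ee}\le2\ell_e$, and $\|g\|_Q=\|g\|$ for gradients. For a gradient $g$ and a tree $T$, let $g^{[T]}$ have entries $g_e/\ell_e$ on $T$ and zero elsewhere. By \eqref{eq:var},
\begin{equation}\label{eq:one}
\E g^{[T]}=g,\qquad \E\|g^{[T]}-g\|_Q^2\le\sum_e\frac{g_e^2Q_{ee}}{\ell_e}\le2\|g\|^2 .
\end{equation}
In the rest of this subsection, $K$ and $\beta$ are integers with $e^K\ge3n^2$ and $\beta\ge36$, and $b=8K\beta$. The first lemma routes an arbitrary demand on sampled trees by iterative refinement.

\begin{lemma}\label{lem:route}
Let $g$ be a gradient, and let $H$ be the union of $b$ independent uniform spanning trees. With probability at least $1-e^{-K}$, some $p$ supported on $H$ satisfies $\Pi p=g$ and $\|p\|_\Gamma^2\le36\|g\|^2/\beta$.
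\end{lemma}
\begin{proof}
Put $\eta=2/\sqrt\beta\le1/2$. We maintain $p$ and the residual gradient $g'=g-\Pi p$, starting from $p=0$. There are $8K$ rounds, each with $\beta$ fresh trees. In a round, let $h$ be the average of $(g')^{[T]}$ over these trees. The round succeeds if $\|h-g'\|_Q\le\eta\|g'\|$. By \eqref{eq:one} and Markov's inequality, this has conditional probability at least $1/2$.

After a successful round we add $h$ to $p$, and after any other round we do nothing. In a successful round, $\|h\|_\Gamma=\|h-g'\|_\Gamma\le\eta\|g'\|$. The new residual $\Pi(g'-h)$ also has norm at most $\eta\|g'\|$. Summing a geometric series gives $\|p\|_\Gamma\le2\eta\|g\|$ at the end. With probability at least $1-e^{-K}$ there are at least $2K$ successes, and then
\[
\|g'\|\le\eta\,2^{1-2K}\|g\|\le\eta\|g\|/n^2 .
\]

To remove this last residual, pick one sampled tree. For every edge $e$, send $g'_e$ units along the tree path between the ends of $e$. The resulting vector $x$ has $\Pi x=g'$ and $\|x\|_\infty\le\|g'\|_1\le n\|g'\|$. A path has fewer than $n$ edges, so $\|x\|_\Gamma\le n\|x\|_\infty\le\eta\|g\|$. Thus $\Pi(p+x)=g$ and $\|p+x\|_\Gamma\le3\eta\|g\|$.
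\end{proof}

Taking $g=f^*$ already gives variance $O(rK/b)$. To match the lower bound, we must remove the factor $K$ when $r\ge K$. We do so by greedy approximation, in the manner of Jones \cite{jones} and Barron \cite{barron}. The inequality $|f^*_e|\le\ell_e$ lets us show that each tree makes progress with constant probability.

\begin{lemma}\label{lem:greedy}
Let $H$ be the union of $2b$ independent uniform spanning trees. With probability at least $1-2e^{-K}$, some $x$ supported on $H$ satisfies
\[
\|f^*-x\|_Q^2\le1024\max\{K,r\}/b .
\]
\end{lemma}
\begin{proof}
Put $\tau=2K/b$. The first $b$ trees cover every edge with $\ell_e>\tau$, except with probability at most $me^{-2K}\le e^{-K}$. Assume that they do. For an edge set $S$, let $\phi(S)$ be the minimum of $\|f^*-x\|_Q^2$ over all $x$ supported on $S$. We add the other $b$ trees one at a time.

\emph{Claim.} Suppose that $S$ contains every edge with $\ell_e>\tau$ and that $\phi:=\phi(S)\ge512\tau$. Then a fresh tree $T$ satisfies $\phi(S\cup T)\le\phi-\phi^2/(256r)$ with probability at least $1/2$.

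Let $x$ attain $\phi(S)$, and put $y=Q(f^*-x)$. By optimality, $y$ vanishes on $S$, so $\ip{y}{f^*}=\phi$. For $e\notin S$, the Cauchy--Schwarz inequality gives $y_e^2\le Q_{ee}\phi\le2\tau\phi\le\phi^2/256$. If $h$ is supported on $T$ and $\ip yh\ne0$, then $\|h\|_Q>0$. Adding the best multiple of $h$ to $x$ then shows that
\begin{equation}\label{eq:step}
\phi(S\cup T)\le\phi-\ip yh^2/\|h\|_Q^2 .
\end{equation}
Put $a_e=y_ef^*_e/\ell_e$ and $W=\sum_e\ell_ea_e^2$. Then $\sum_e\ell_ea_e=\phi$ and $a_e^2\le y_e^2\le\phi^2/256$.

\emph{Case 1: $W\le\phi^2/16$.} Take $h=(f^*)^{[T]}$. The sum $\ip yh=\sum_{e\in T}a_e$ has mean $\phi$ and, by \eqref{eq:var}, variance at most $W$. It is therefore at least $\phi/2$ with probability at least $3/4$. By \eqref{eq:one}, $\E\|h\|_Q^2\le3r$, so $\|h\|_Q^2\le12r$ with probability at least $3/4$. When both events hold, \eqref{eq:step} gives a decrease of at least $\phi^2/(48r)$.

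\emph{Case 2: $W>\phi^2/16$.} Put
\[
Y=\sum_{e\in T}a_e^2,\qquad Z=\sum_{e\in T}Q_{ee}(f^*_e/\ell_e)^2 .
\]
Then $\E Y=W$, and \eqref{eq:var} gives $\Var Y\le W\phi^2/256\le W^2/16$. Also $\E Z\le2r$. So with probability at least $1/2$, we have both $Y\ge W/2>\phi^2/32$ and $Z\le8r$. Fix such a tree, and form $h$ by multiplying the entries of $(f^*)^{[T]}$ by independent uniform signs. Over the signs, $\ip yh^2$ has mean $Y$ and $\|h\|_Q^2$ has mean $Z$. Some choice of signs therefore has $\ip yh^2>\frac{\phi^2}{256r}\|h\|_Q^2$. By \eqref{eq:step}, the claim follows.

Call a step successful if $\phi<512\tau$ already holds or the decrease in the claim occurs. At least $b/4$ steps succeed, except with probability at most $e^{-b/8}\le e^{-K}$. If $\phi$ ever falls below $512\tau=1024K/b$, we are done, since $\phi$ never increases. Otherwise each success raises $1/\phi$ by at least $1/(256r)$, so $\phi\le1024r/b$ at the end.
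\end{proof}

\begin{theorem}\label{thm:variance}
Let $H$ be the union of $3b$ independent uniform spanning trees. With probability at least $1-4e^{-K}$ over $H$, a further independent tree $T$ satisfies
\begin{equation}\label{eq:sigma}
\Var\big(R_{H,T}(s,t)\bigm|H\big)\le\frac1\beta\min\big\{36r,\ 512\max\{1,r/K\}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:contract}, it suffices to exhibit suitable unit flows. Lemma~\ref{lem:route} with $g=f^*$ gives the first bound. For the second, apply Lemma~\ref{lem:greedy} to the first $2b$ trees. It gives $x$ with $\|f^*-x\|_Q^2\le\phi_0:=128\max\{1,r/K\}/\beta$. Then $\|x\|_\Gamma^2\le\phi_0$, and the gradient $g=f^*-\Pi x$ has $\|g\|^2\le\phi_0$. Apply Lemma~\ref{lem:route} to $g$ and the last $b$ trees. Since $\beta\ge36$, it gives $p$ with $\Pi p=g$ and $\|p\|_\Gamma^2\le\phi_0$. So $x+p$ is a unit flow on $H$ with $\|x+p\|_\Gamma^2\le4\phi_0$. The three failure probabilities sum to at most $4e^{-K}$.
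\end{proof}

\section{Bounds for ECC computation}\label{sec:ecc}
We review the existing estimator, prove the lower bound, and then give the matching algorithm.

\subsection{Existing solutions}
Hayashi et al.~\cite{hayashi} estimate the resistance across an edge by the fraction of sampled trees that contain it. Angriman et al.~\cite{angriman} treat arbitrary pairs by averaging $\ip{f_T}{p}$, where $p$ is the flow along a BFS path. Liao et al.~\cite{source} use tree flows with more general demands to obtain the remaining terms of $(L^\dagger)_{uu}$. All of these average a fixed function of one tree, so their error decays like $1/\sqrt\omega$. The factor $\Delta^2$ is also present in the variance. For opposite nodes of a cycle of length $2\Delta$, the value $\ip{f_T}{p}$ is $0$ or $\Delta$ with equal probability.

\subsection{A lower bound for pure algorithms}
\begin{theorem}\label{thm:lower}
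There is an absolute constant $c>0$ with the following property. Assume \eqref{eq:range}. Suppose that, on every $n$-node graph of diameter at most $\Delta$, a pure algorithm with $\omega$ trees estimates all $(L^\dagger)_{uu}$ to within $\eps$ with probability at least $2/3$. Then
\[
\omega\ge\frac c\eps\,\min\big\{\Delta,\ \sqrt{\Delta\ln n}\big\}.
\]
\end{theorem}
\begin{proof}
Since $k>\rho/(128\eps)$, we may assume $\omega\le k/2$. Take a host graph with $M=\lfloor\nu\rfloor$ gadgets and all leaves at $v$. Choose an index $a$ uniformly from $\{1,\dots,M\}$. Give gadget $a$ width $k+3$ and all others width $k+1$.

Let $u$ be the tip of a gadget of width $w$. By \eqref{eq:far},
\[
(L^\dagger)_{uu}-(L^\dagger)_{vv}=\frac1n\sum_{x\in V}\big(r(u,x)-r(v,x)\big).
\]
For $x$ outside the gadget, every path from $u$ to $x$ passes through $v$, so the summand is $r(u,v)$. The other $O(\nu^{14})$ summands have absolute value at most $\Delta\le\nu$. By Lemma~\ref{lem:geometry}, the left side is $1+r_w+O(\nu^{-10})$. The error term is at most $\eps$ when $\Delta_0$ is large. A correct output thus determines $r_w$ to within $3\eps$ for every gadget. Since $r_{k+1}-r_{k+3}\ge8\eps$, it determines $a$.

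The degrees and the BFS tree are the same in all these instances. By Lemma~\ref{lem:ideal}, replacing the sampled trees by ideal trees changes the success probability by $O(\omega\nu^{-6})=O(\nu^{-5})$. So $a$ can be recovered from $\omega$ ideal trees with probability at least $1/2$.

Given $a$, the observations in different gadgets are independent. Their joint law has divergence $\KL(P_{k+3}\|P_{k+1})$ from $P_{k+1}^{\otimes M}$. This divergence therefore bounds the mutual information between $a$ and the ideal trees. Fano's inequality \cite{ct} and Lemma~\ref{lem:kl} give
\[
\tfrac12\ln M-\ln2\le8\rho\omega^2/k^2+2 .
\]
For large $\Delta_0$, it follows that $8\rho\omega^2/k^2\ge(\ln n)/100$. Substituting $k>\rho/(128\eps)$ and $\rho=\lfloor\Delta/16\rfloor$ completes the proof.
\end{proof}

\subsection{A tree contraction algorithm}
\begin{algorithm}[t]
\caption{\textsf{ContractTree}}\label{alg:ct}
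\KwIn{Failure probability $p_f\in(0,1)$, an integer $\beta\ge36$, and $\omega=32K\beta$ uniform spanning trees, where $K=\lceil\ln(3n^2/p_f)\rceil$}
\KwOut{Estimates $\tilde r(s,t)$ of all resistance distances}
Let $H$ be the union of the first $24K\beta$ trees\;
Split the other trees into $8K$ groups of size $\beta$\;
\For{each group $j$}{
  $\tilde r_j(s,t)\leftarrow\frac1\beta\sum_{T\text{ in group }j}R_{H,T}(s,t)$ for all $s,t$\;
}
\Return $\tilde r(s,t)=\operatorname{median}_j\tilde r_j(s,t)$ for all $s,t$\;
\end{algorithm}

\stitle{Algorithm details.} Algorithm~\ref{alg:ct} spends three quarters of its trees on collecting edges (Line 1). Each remaining tree gives a contraction of $H$, whose resistances are averaged within groups (Lines 2--4). The median over groups makes all estimates accurate simultaneously (Line 5). Estimates of $L^\dagger$ and of ECC follow by substituting $\tilde r$ into \eqref{eq:center} and into the definition of $\mathbf c(u)$. Neither the BFS tree nor the degrees are used. Inverting each contracted Laplacian directly takes $O(\omega n^3)$ arithmetic operations in total.

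\stitle{Algorithm analysis.} Increasing $\beta$ helps twice: it lowers the variance of each term, and it increases the number of terms averaged. This is why the error is proportional to $1/\beta$.

\begin{theorem}\label{thm:upper}
On every graph, with probability at least $1-p_f$, Algorithm~\ref{alg:ct} satisfies
\[
|\tilde r(s,t)-r(s,t)|\le\frac1\beta\min\Big\{12\sqrt{r(s,t)},\ 46\sqrt{\max\{1,r(s,t)/K\}}\Big\}
\quad\text{for all }s,t .
\]
\end{theorem}
\begin{proof}
Fix $s\ne t$. Condition on an $H$ that satisfies \eqref{eq:sigma}, and call the right side of that inequality $\sigma^2$. The group averages are independent, with mean $r(s,t)$ and variance at most $\sigma^2/\beta$. By Chebyshev's inequality, each is within $2\sigma/\sqrt\beta$ of $r(s,t)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the $8K$ averages are this close, except with probability at most $e^{-K}$. The median is then this close too, which gives the stated error. Over all pairs, the failure probability is at most $\binom n2\cdot5e^{-K}\le p_f$.
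\end{proof}

\begin{corollary}\label{cor:upper}
Let $0<\eps\le1$, and let $G$ have diameter at most $\Delta$. With probability at least $1-p_f$:
\begin{enumerate}
\item[(a)] $O((\sqrt{\Delta K}+K)/\eps)$ trees give every entry of $L^\dagger$ to within $\eps$;
\item[(b)] $O(K\sqrt{m/n}/\eps)$ trees give every $\mathbf c(u)$ to relative error $\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\beta=\lceil92\sqrt{\max\{1,\Delta/K\}}/\eps\rceil$. Every resistance is at most $\Delta$, so each is estimated to within $\eps/2$. Formula \eqref{eq:center} at most doubles the largest entrywise error.

For (b), let $F=\sum_xr(u,x)$. Then $F\ge\sum_{x\ne u}1/d_x\ge(n-1)^2/(2m)$. By the Cauchy--Schwarz inequality, the error in $F$ is at most
\[
\frac{12}\beta\sqrt{(n-1)F}\le\frac{12}\beta\sqrt{\frac{2m}{n-1}}\;F .
\]
With $\beta=\lceil36\sqrt{2m/(n-1)}/\eps\rceil$, this is at most $\eps F/3$. The relative error in $\mathbf c(u)=(n-1)/F$ is then at most $\eps$.
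\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $p_f=1/3$ we have $K=O(\log n)=O(\Delta)$, so Corollary~\ref{cor:upper}(a) gives the upper bound. For large $n$, the hypotheses imply \eqref{eq:range}, because $4\log_2(\Delta/\eps)\le\frac4{30}\log_2n\le\ln n\le\Delta$. Theorem~\ref{thm:lower} then gives the lower bound.
\end{proof}

\section{Bounds for KC computation}\label{sec:kc}
\subsection{Existing solutions}
The KC version of \textsf{SpanTree} also averages a fixed function of one tree. The guarantee in \cite{source}, applied with absolute error $\eps m$, asks for $8\Delta^2\log(2/p_f)/\eps^2$ trees. By \eqref{eq:kc}, error $\eps m$ in $\kappa(G)$ means error $\eps$ in an average resistance, so the results of Section~\ref{sec:theory} apply again.

\subsection{Lower and upper bounds}
\begin{theorem}\label{thm:kc}
Let $0<\eps\le1$. Consider pure algorithms that, on every $n$-node graph of diameter at most $\Delta$, estimate $\kappa(G)$ to within $\eps m$ with probability at least $2/3$.
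\begin{enumerate}
\item[(a)] Under \eqref{eq:range}, every such algorithm uses $\Omega(\sqrt\Delta/\eps)$ trees.
\item[(b)] There is such an algorithm that runs in polynomial time and uses $O(\sqrt{\Delta+\log n}/\eps+\log n)$ trees.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume $\omega\le k/2$. Take a host graph with one gadget, of width $w$ and with tip $u$. Attach a third of the leaves, rounded down, to $u$, and the rest to $v$. Let $V_1$ consist of $v$ and its leaves, and $V_2$ of $u$ and its leaves. The values of $m$ and $\pi$ do not depend on $w$ or on the matchings. The gadget has $O(\nu^{26})$ edges and $n=\nu^{30}$, so
\[
\pi(V_1)=\tfrac23+O(\nu^{-4}),\qquad\pi(V_2)=\tfrac13+O(\nu^{-4}).
\]

Resistances within $V_1$ or within $V_2$ are fixed. Each resistance between the two sets is $r(v,u)$ plus a fixed number. All other pairs contribute $O(\Delta\nu^{-4})=O(\eps\nu^{-3})$ to $\kappa(G)/m$. By \eqref{eq:kc} and Lemma~\ref{lem:geometry},
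\[
\kappa(G)/m=\kappa_0+2\pi(V_1)\pi(V_2)\,r_w+O(\eps\nu^{-3}),
\]
where $\kappa_0$ does not depend on $w$ or on the matchings. Since $\frac49\cdot8\eps>3\eps$, the values for the two widths are more than $3\eps$ apart when $\Delta_0$ is large. So the algorithm determines $w$ with probability at least $2/3$.

By Lemma~\ref{lem:ideal}, the total variation distance between $P_{k+1}$ and $P_{k+3}$ is then at least $1/3-O(\nu^{-5})\ge1/4$. Pinsker's inequality \cite{ct} and Lemma~\ref{lem:kl} give $8\rho\omega^2/k^2+4\omega/k\ge1/8$. Hence $\omega=\Omega(k/\sqrt\rho)=\Omega(\sqrt\Delta/\eps)$.

(b) Form $H$ as in Algorithm~\ref{alg:ct}, with $p_f=1/12$. Output $m$ times the average of
\[
\sum_{s,t}\pi(s)\pi(t)R_{H,T}(s,t)
\]
over the other $8K\beta$ trees. With probability at least $11/12$, the bound \eqref{eq:sigma} holds for all pairs. Condition on such an $H$. The displayed sum has mean $\kappa(G)/m$. By the triangle inequality for standard deviations, its variance is at most $512\max\{K,\Delta\}/(K\beta)$. The average therefore has variance at most $64\max\{K,\Delta\}/(K\beta)^2$.

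Take $\beta=\max\{36,\lceil16\sqrt{\max\{K,\Delta\}}/(K\eps)\rceil\}$. By Chebyshev's inequality, the error exceeds $\eps m$ with probability at most $1/4$. The total failure probability is at most $1/3$, and $\omega=32K\beta$ has the stated order.
\end{proof}

\stitle{Discussions.} Our bounds count trees. Algorithm~\ref{alg:ct} shows that the lower bound in Theorem~\ref{thm:main} cannot be raised, but it does far more work per tree than \textsf{SpanTree}. The lower bounds do not apply to algorithms with further access to $G$. In particular, they do not cover the algorithm \textsf{LEWalk} of \cite{source}, which observes the random walks that generate the trees.

Some relation between $n$ and $\Delta/\eps$ is necessary. Every edge has $\ell_e\ge1/n$, so $O(n\log n)$ trees reveal the whole graph with high probability. We have not optimized the exponent $1/30$. For $\Delta<\ln n$, our bounds for the diagonal are $\Omega(\Delta/\eps)$, under \eqref{eq:range}, and $O(\log n/\eps)$. We do not determine the optimal number of trees when $\Delta=o(\log n)$.

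\section{Further Related Work}
\stitle{Unions and minors of random spanning trees.} Kyng and Song \cite{ks} show that $O(\log^2n/\eps^2)$ random spanning trees give a spectral sparsifier when each edge is weighted by $1/\ell_e$. A pure algorithm does not know these weights, and we use them only in the analysis. Schild \cite{schild} and Li and Schild \cite{lischild} contract and delete edges according to a random spanning tree, and exploit the fact that resistances are preserved in expectation. Their algorithms work with the whole graph. Here the retained edges are those seen in earlier samples, and Theorem~\ref{thm:variance} bounds the variance for that choice.

\stitle{Linear dependence on $1/\eps$.} With access to the whole graph, one can build sketches of $L^\dagger$ of size $\widetilde O(n/\eps)$ \cite{js}, and sparsifiers of that size that preserve resistances \cite{chu}. Dwaraknath et al.~\cite{dks} give fast resistance estimation on expanders and conditional lower bounds on running time. Li and Yang \cite{ly} combine accurate resistance estimates with determinant sparsification to count spanning trees. These methods do not work from tree samples alone.

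\stitle{Query lower bounds.} Cai et al.~\cite{ccp} prove lower bounds for estimating resistances from adjacency-list queries. Cui et al.~\cite{cwy} determine the query complexity for a single pair, up to logarithmic factors, in terms of the spectral gap. Their lower bound hides the number of edge swaps in a graph, and steps 2 and 3 of our gadget use this standard device. Query bounds do not give our results, because a single tree supplies $n-1$ edges and samples from every cut at once.

\section{Conclusion}
We studied how many uniform spanning trees a pure algorithm needs to approximate the Laplacian pseudo-inverse. For $0<\eps\le1$ and $\ln n\le\Delta\le\eps n^{1/30}$, the answer for the diagonal is $\Theta(\sqrt{\Delta\log n}/\eps)$. For Kemeny's constant with error $\eps m$, it is $\Theta(\sqrt\Delta/\eps)$ up to an additive $O(\log n)$. The lower bounds come from long chains of edge bundles with weak shortcuts. The upper bounds come from contracting the edges of each new tree that earlier trees did not contain. It remains open whether these sample sizes can be reached with nearly linear work per tree.

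\end{document}
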